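# The Conic Surveillance Game Between Two Identical Dubins Cars: The Complete Barrier and Global Bounds on the Escape Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vehicle with a body-fixed camera has to steer in order to keep a moving target in view. We study this task for two identical Dubins cars, of unit speed and unit turning radius, in an obstacle-free plane. The pursuer sees a closed forward cone of half-angle $\alpha\in(0,\pi/2)$, and the evader tries to leave it. Ruiz computed candidate optimal trajectories near the end of this game and left open whether the evader can always escape. We determine the winner for every such $\alpha$ and every initial state. The pursuer wins exactly on a compact set with nonempty interior. Its sections at fixed relative heading are convex, and we give their support function, and hence the whole barrier, in closed form. On this set, the pursuer wins by driving a delayed and translated copy of the evader's path. Outside it, the evader wins by turning in one direction and then driving at the pursuer. For every state outside the set, at initial distance $r$, the optimal escape time lies between $r/(1+\cos\alpha)-11$ and $r/(1+\cos\alpha)+26$.

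## 1 Introduction

Before a robot is assigned to watch a moving target, one would like to know whether it can do so indefinitely. The question is delicate when the robot cannot slow down and its sensor points along its heading, because a single steering input must then both position the vehicle and aim the sensor. We answer it for the game introduced by Ruiz [1], in which a Dubins car carrying a conic sensor of half-angle less than $\pi/2$ watches an identical car.

The analysis in [1] follows the method of Isaacs [2] and integrates backward from the terminal configurations. It produces part of a barrier, but that part encloses no region. Two possibilities were left open: the evader escapes from everywhere, or further surfaces complete the barrier. We prove that the second one holds, and we find those surfaces.

Our argument runs forward in time. We give each player an explicit strategy and verify it against every control of the opponent. The pursuer's strategy works on a union of discs, and the evader's works outside an intersection of half-planes. A winding-number argument shows that no state is left undecided. The same evader strategy is time-optimal up to an absolute additive constant. We do not compute the exact minimum escape time.

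Section 2 reviews earlier work and lists our contributions. Sections 3 and 4 define the game and its terminal conditions. Section 5 constructs the strategies, and Section 6 uses them to solve the decision problem and bound the escape time. Section 7 compares the barrier with the trajectories of [1]. Section 8 gives examples, and Section 9 concludes.

## 2 Related work

Games between cars have been studied with capture and with surveillance as the objective. The capture game for two identical cars is due to Merz [3], and Buzikov and Galyaev [4] describe its barrier analytically for all capture radii. Greenfeld [5] treats surveillance between identical cars with a circular detection region. In these games termination depends only on distance, whereas here it depends on the pursuer's heading.

The closest work is [1], whose model we adopt. It computes the usable part, the primary trajectories, a Transition Surface and an Evader's Universal Surface. It also shows that barrier trajectories from the right edge enter the cone only for relative headings in $(0,2\alpha)$. It neither determines the winning regions nor bounds the escape time globally, and we know of no later work that does.

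Lewin and Olsder [6] study a conic sensor on a Dubins car against an omnidirectional evader. For an omnidirectional evader, the conic game has recently been solved with a Reeds–Shepp pursuer [7, 8] and treated with a differential-drive pursuer [9]. Those games have a two-dimensional state, and the pursuers in [7–9] can reverse. From [7] we take the convention that touching the edge of the cone is not an escape. The idea of an evader that closes the range with a sampled feedback also appears there.

Morbidi, Bullo and Prattichizzo [10] give sufficient conditions for one Dubins-like vehicle to keep another in view. Their follower regulates its speed, which our pursuer cannot do.

Two further ingredients are known. Following the opponent's track is a classical device in pursuit with bounded curvature [11], and following it with a constant delay is used in convoy control [12]. The paths made of arcs and segments in Section 5.2 are the usual extremals of the Dubins car [13, 14]. What we add is a translation of the delayed track, and a proof that the resulting strategies cover every state from which the pursuer can win.

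### 2.1 Contributions

For every half-angle $\alpha\in(0,\pi/2)$:

- We give a necessary and sufficient condition for the pursuer to win, and a winning strategy for the appropriate player at every state (Theorem 1).
- We obtain the complete barrier in closed form (Corollary 1), and we show that a sensor of range $2\alpha$ has the same winning set (Corollary 2).
- At every state from which the evader wins, we determine the optimal escape time up to an additive constant independent of the state and of $\alpha$ (Theorem 2).

## 3 Problem definition

We identify the plane with $\mathbb C$ and write $\langle p,q\rangle=\operatorname{Re}(p\bar q)$. Angles are measured clockwise, so multiplication by $i$ is a quarter turn to the right. In the *realistic space*, the pursuer $P$ and the evader $E$ obey

$$\dot P=e^{i\psi},\quad \dot\psi=u,\qquad \dot E=e^{i\chi},\quad \dot\chi=w, \tag{1}$$

with measurable controls $u,w\in[-1,1]$. The value $+1$ is a right turn. We normalize $P(0)=0$ and $\psi(0)=0$.

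The state in the *reduced space* is $(z,\theta)$, where

$$z=e^{-i\psi}(E-P)=re^{i\phi},\qquad \theta=\chi-\psi .$$

In the notation of [1], $z=y+ix$, $u=-\nu_p$, $w=-\nu_e$ and $\alpha=\phi_d$. The state depends on $\theta$ only modulo $2\pi$, but along a play we follow $\psi,\chi,\theta$ as continuous real functions. We set $\phi=0$ when $z=0$, and $\kappa=\theta-\phi$. The evader points at the pursuer when $\kappa=\pi$. For $r>0$,

$$\dot r=\cos\kappa-\cos\phi,\qquad \dot\phi=-u+\Omega,\qquad \dot\kappa=w-\Omega,\qquad \Omega=\frac{\sin\kappa+\sin\phi}{r}. \tag{2}$$

The *reflection* $(z,\theta,u,w)\mapsto(\bar z,-\theta,-u,-w)$ is a symmetry of the game.

A *strategy* is a nonanticipative map from the opponent's controls to one's own. We call it *admissible* if, for some $\delta>0$, the control on each interval $[j\delta,(j+1)\delta)$ depends only on the play up to time $j\delta$. Such a strategy never uses the opponent's current control. An admissible strategy can be played against any strategy of the opponent, since the play is then determined one interval at a time.

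## 4 Terminal conditions

Fix $\alpha\in(0,\pi/2)$. The detection region is the closed cone

$$C=\{z:|\phi|\le\alpha\}=\{z:\langle z,n_+\rangle\le0,\ \langle z,n_-\rangle\le 0\},\qquad n_\pm=e^{\pm i(\alpha+\pi/2)}. \tag{3}$$

Play starts with $z\in C$, and the *escape time* is $t_f=\inf\{t\ge0:z(t)\notin C\}$. The *pursuer wins* if it has a strategy giving $t_f=\infty$ against every evader control. The *evader wins* if it has a strategy that keeps $t_f$ below a finite bound against every pursuer control.

For real $\theta$, define

$$a(\theta)=\int_0^\theta e^{is}ds=2\sin\tfrac\theta2\,e^{i\theta/2},\qquad \rho(\theta)=\int_0^\theta\sin(\alpha-s)\,ds=\cos(\alpha-\theta)-\cos\alpha .$$

Then

$$\langle a(\theta),n_+\rangle=-\rho(\theta). \tag{4}$$

On $[0,2\alpha]$ the function $\rho$ is concave, zero at both ends and positive in between. It is negative on $(2\alpha,\pi]$. The right boundary of the usable part (BUP) found in [1] is $\phi=\alpha$, $r=\sin(\theta-\alpha)+\sin\alpha$. In our notation it reads

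$$z=a(\theta)+\rho(\theta)n_+ . \tag{5}$$

We will use two situations in which the pursuer cannot prevent the game from ending.

**Lemma 1.**

*(a) If $z(t_0)=0$ and $\theta(t_0)\notin2\pi\mathbb Z$, then $t_f\le t_0$.*

*(b) Let $r=r(t_0)\in(0,5/2]$. If the evader's heading stays within $1/5$ of the direction of $P(t_0)-E(t_0)$ during $[t_0,t_0+r]$, then $t_f\le t_0+r$.*

*Proof.* (a) We have $z(t_0+s)=s(e^{i\theta(t_0)}-1)+o(s)$, whose real part is negative for small $s>0$.

(b) Put $t_1=t_0+r$. Then $|E(t_1)-P(t_0)|\le r/5$. Since $|\psi(t_1)-\psi(t)|\le t_1-t<\pi$,

$$\operatorname{Re}z(t_1)\le \frac r5-\int_{t_0}^{t_1}\cos\big(\psi(t_1)-\psi(t)\big)\,dt\le\frac r5-\sin r<0 .$$

The last inequality follows from $\sin(5/2)>1/2$ and the concavity of the sine. ∎

## 5 Motion strategies

### 5.1 The pursuer's strategy

Let $|\theta|\le2\alpha$. A *plan* for $\theta$ is a triple $(d,\gamma,v)$ consisting of

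- a delay $d\in[\,|\theta|,2\alpha]$;
- a 1-Lipschitz function $\gamma:[0,d]\to\mathbb R$ with $\gamma(0)=0$ and $\gamma(d)=\theta$;
- a translation $v\in\mathbb C$ with $|v|\le\rho(d)$.

Its *endpoint* is $v+\int_0^de^{i\gamma(s)}ds$. Let $A_\theta$ be the set of endpoints of all plans for $\theta$.

**Lemma 2.** *If $|\theta|\le 2\alpha$ and $z\in A_\theta$, the pursuer has a strategy from $(z,\theta)$ that keeps $z(t)\in C$ and $r(t)\le2\alpha$ for all $t\ge0$. The strategy is admissible if $(z,\theta)\ne(0,0)$.*

*Proof.* Take a plan with endpoint $z$, and let the pursuer steer so that

$$\psi(t)=\gamma(t)\quad(0\le t\le d),\qquad \psi(t)=\chi(t-d)\quad(t\ge d). \tag{6}$$

This function is 1-Lipschitz because $\gamma(d)=\theta=\chi(0)$. The strategy is admissible when $d>0$, and $d=0$ forces $(z,\theta)=(0,0)$.

Since $\chi(t)=\psi(t+d)$, integrating (1) gives $E(t)-P(t)=v+\int_t^{t+d}e^{i\psi(s)}ds$. Hence

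$$z(t)=e^{-i\psi(t)}v+\int_0^de^{i\eta(s)}ds,\qquad \eta(s)=\psi(t+s)-\psi(t)\in[-s,s]. \tag{7}$$

For $|\eta|\le s\le2\alpha$,

$$\sin(\alpha-\eta)-\sin(\alpha-s)=2\cos\Big(\alpha-\frac{s+\eta}2\Big)\sin\frac{s-\eta}2\ge0 .$$

As $\langle e^{i\eta},n_\pm\rangle=-\sin(\alpha\mp\eta)$, we obtain $\langle z(t),n_\pm\rangle\le|v|-\rho(d)\le0$. Finally, $r(t)\le d+\rho(d)\le2\alpha$, because $d+\rho(d)$ is increasing in $d$. ∎

### 5.2 Extreme plans

For $k\in[0,\alpha]$ and $\mu\in[0,\pi]$, define

$$h_k(\mu)=\begin{cases}
2\sin k\cos\mu+2(\alpha-k), & 0\le\mu\le k, &\text{(I)}\\
2\cos k\sin\mu+2(\alpha-\mu), & k\le\mu\le\alpha, &\text{(II)}\\
2\cos k\sin\mu-2\sin(\mu-\alpha), & \alpha\le\mu\le\frac\pi2, &\text{(III)}\\
2\sin\mu\,\big(\cos k-\sin(\mu-\alpha)\big), & \frac\pi2\le\mu\le\frac\pi2+\alpha-k, &\text{(IV)}\\
2\sin k\,\big(\cos\mu+\sin(\alpha-k)\big), & \frac\pi2+\alpha-k\le\mu\le\pi. &\text{(V)}
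\end{cases} \tag{8}$$

The values and first derivatives agree at the four junctions, and $h_k'(0)=h_k'(\pi)=0$. Thus $\xi\mapsto h_k(|\xi|)$, $\xi\in[-\pi,\pi]$, is a $C^1$ function on the circle. For $|\theta|\le2\alpha$, put $N(\xi)=e^{i(\theta/2+\xi)}$ and

$$K_\theta=\big\{z\in\mathbb C:\ \langle z,N(\xi)\rangle\le h_{|\theta|/2}(|\xi|)\ \text{ for all }\xi\in[-\pi,\pi]\big\}. \tag{9}$$

**Lemma 3.** *For $|\theta|\le2\alpha$, $K_\theta\subseteq A_\theta$.*

*Proof.* By reflection, assume $\theta=2k\ge0$. To each $\xi\in[-\pi,\pi]$ we assign a plan $p(\xi)=(d,\gamma_\xi,v)$ as follows:

- $d$ is the point of $[2k,2\alpha]$ nearest to $\pi+2\alpha-2|\xi|$;
- $\gamma_\xi(s)$ is the point of $[\max(-s,\theta-d+s),\ \min(s,\theta+d-s)]$ nearest to $k+\xi$;
- $v=\rho(d)N(\xi)$.

The interval defining $\gamma_\xi(s)$ is nonempty and has 1-Lipschitz ends. It reduces to $\{0\}$ at $s=0$ and to $\{\theta\}$ at $s=d$. So $p(\xi)$ is a plan. Let $b(\xi)$ be its endpoint.

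Let $\xi=\mu\ge0$. The function $\gamma_\xi-k$ goes from $-k$ to $k$ with slopes in $\{-1,0,1\}$. If $\mu\le\alpha$, then $d=2\alpha$, and the function rises to $\mu$, stays there, and moves to $k$. If $\mu\ge\alpha$, it rises to $d/2$ and falls to $k$. Therefore $\langle b(\mu),N(\mu)\rangle=\rho(d)+\int_0^d\cos(\gamma_\mu-k-\mu)\,ds$ equals

$$\begin{cases}
2\sin k\cos\mu+2(\alpha-k), & \mu\le k,\\
2\cos k\sin\mu+2(\alpha-\mu), & k\le\mu\le\alpha,\\
\rho(d)+2\cos k\sin\mu-2\sin(\mu-d/2), & \mu\ge\alpha .
\end{cases} \tag{10}$$

Substituting $d=2\alpha$, $d=\pi+2\alpha-2\mu$ and $d=2k$ in the last line gives (III), (IV) and (V), respectively. The identity $\gamma_{-\xi}(s)=\theta-\gamma_\xi(d-s)$ shows that $-\xi$ gives the same value as $\xi$. Hence

$$\langle b(\xi),N(\xi)\rangle=h_k(|\xi|)\qquad(-\pi\le\xi\le\pi). \tag{11}$$

Now represent a plan by $(d,g,v)$, where $g(s)=\gamma(sd)$ for $s\in[0,1]$. The constraints become

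$$2k\le d\le2\alpha,\qquad g(0)=0,\quad g(1)=\theta,\qquad \operatorname{Lip}(g)\le d,\qquad |v|\le\rho(d).$$

Since $\rho$ is concave, they define a convex subset of $\mathbb R\times C^0[0,1]\times\mathbb C$. The endpoint $v+d\int_0^1e^{ig}$ is continuous on this set. The map $\xi\mapsto p(\xi)$ is also continuous. It is a closed loop, because $d=2k$ and $\gamma_\xi(s)=s$ at $\xi=\pm\pi$. By convexity, the loop $b$ is contractible within $A_\theta$.

Suppose that $z\in K_\theta\setminus A_\theta$. Then the loop $b-z$ avoids $0$ and has winding number $0$ about it. On the other hand, (9) and (11) give $\langle b(\xi)-z,N(\xi)\rangle\ge0$, so the segment from $b(\xi)-z$ to $N(\xi)$ never contains $0$. Thus $b-z$ has the winding number of $N$, which is $1$. This is a contradiction. ∎

The contraction uses only the plans $(1-\lambda)p(\pi)+\lambda p(\xi)$, $0\le\lambda\le1$. A plan for any given $z\in K_\theta$ can therefore be found in this two-parameter family.

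### 5.3 A constant turn of the evader

Suppose that $w\equiv1$. Then $\dot\theta=1-u\ge0$ and $\psi(t)=t-\theta(t)+\theta(0)$. The vector between the centres of the two right-turn circles is

$$c=(E+ie^{i\chi})-(P+ie^{i\psi})=e^{i\psi}\big(z-a(\theta)\big),\qquad\text{and}\qquad \dot c=-\dot\theta\,e^{i\psi}. \tag{12}$$

So the pursuer can move $c$ only by increasing $\theta$, and it cannot undo that increase. Whenever $z\in C$, equations (3) and (4) and the inequality $\operatorname{Re}z\ge0$ give

$$\langle c,e^{i\psi}n_+\rangle\le\rho(\theta),\qquad \langle c,e^{i\psi}\rangle\ge-\sin\theta. \tag{13}$$

**Lemma 4.** *Let the initial state satisfy $|\theta_0|\le2\alpha$ and $z_0\in C\setminus K_{\theta_0}$, and put $T_1=3\pi/2+\alpha$. There is a constant control $w\in\{-1,1\}$ such that, against every pursuer control, either $t_f\le T_1$ or $w\,\theta(T_1)>2\alpha$.*

*Proof.* **Choice of direction.** Reflect so that $\theta_0=2k\ge0$. Choose $\xi$ with $\langle z_0,N\rangle>h$, where $N=N(\xi)$ and $h=h_k(|\xi|)$. If $k\le\xi\le\pi/2+\alpha-k$, reflect the state and $N$ once more and put $\mu=\xi$. Otherwise put $\mu=-\xi$ if $\xi<k$, and $\mu=2\pi-\xi$ if $\xi>\pi/2+\alpha-k$. Now $N=e^{i(\theta_0/2-\mu)}$, and one of the following holds:

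- (a) $\theta_0=2k$ and $-k\le\mu\le3\pi/2-\alpha+k$;
- (b) $\theta_0=-2k$ and $k\le\mu\le\pi/2+\alpha-k$.

In these coordinates the evader plays $w\equiv1$. Assume that $t_f>T_1$ and $\theta(T_1)\le2\alpha$. We will derive $\langle z_0,N\rangle\le h$, a contradiction.

**An upper bound for $\langle z_0,N\rangle$.** Let $\beta=\theta_0/2-\mu+3\pi/2-\alpha$, so that $e^{i\beta}n_+=N$. In both cases,

$$0\le\beta\le\theta_0+3\pi/2-\alpha\le\psi(T_1).$$

Let $T\le T_1$ be the first time at which $\psi=\beta$, and let $D=\theta(T)\in[\theta_0,2\alpha]$. From $\psi(t)\ge-t$ and $t=\psi+\theta-\theta_0$ we get $\psi\ge-(\theta-\theta_0)/2$. Hence, on $[0,T]$,

$$\mu-\theta(t)/2\ \le\ \psi(t)-(\theta_0/2-\mu)\ \le\ 3\pi/2-\alpha .$$

On a subinterval of $[0,2\pi]$, the cosine is largest at an endpoint. Therefore $\langle e^{i\psi(t)},N\rangle\le F(\theta(t))$, where

$$F(\sigma)=\max\{\cos m(\sigma),-\sin\alpha\},\qquad m(\sigma)=\max\{0,\mu-\sigma/2\}.$$

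Apply the first inequality of (13) at time $T$ and integrate (12), using $\dot\theta\ge0$. This gives

$$\langle z_0,N\rangle\le G(D),\qquad G(D):=2\sin\tfrac{\theta_0}2\cos\mu+\rho(D)+\int_{\theta_0}^DF(\sigma)\,d\sigma . \tag{14}$$

It remains to show that $G\le h$ on $[\theta_0,2\alpha]$.

**Negative values of $D$.** These occur only in case (b). For $|\sigma|\le2k$ we then have $0\le\mu-\sigma/2\le\pi/2+\alpha$, so $F(\sigma)=\cos(\mu-\sigma/2)$. For $0\le j\le k$ it follows that $\int_{-2j}^{2j}F=4\sin j\cos\mu$, and

$$G(2j)-G(-2j)=4\sin j\,(\cos\mu+\sin\alpha\cos j)\ge0 .$$

The inequality holds because $\cos\mu\ge-\sin(\alpha-k)\ge-\sin\alpha\cos k\ge-\sin\alpha\cos j$. So it suffices to consider $D\ge0$. Taking $j=k$ in the integral also gives

$$G(2k)=2\sin k\cos\mu+\rho(2k), \tag{15}$$

which holds trivially in case (a).

**Nonnegative values of $D$.** Let $\max\{0,\theta_0\}\le\sigma\le2\alpha$ and put $\Lambda=\pi/2+\alpha-\sigma\in(0,\pi)$. Then

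$$G'(\sigma)=F(\sigma)-\cos\Lambda,\qquad \cos\Lambda\ge-\sin\alpha,\qquad m(\sigma)\le3\pi/2-\alpha\le2\pi-\Lambda .$$

If $m(\sigma)\le\Lambda$, then $F=\cos m$ and $G'\ge0$. If $m(\sigma)\ge\Lambda$, then $G'\le0$. The condition $m(\sigma)\le\Lambda$ is equivalent to $\sigma\le\pi+2\alpha-2\mu$, and in case (b) this threshold is at least $2k$. In both cases, then, $G$ is largest at the point $d$ of $[2k,2\alpha]$ nearest to $\pi+2\alpha-2\mu$. By (15),

$$\max G=2\sin k\cos\mu+\rho(d)+\int_{2k}^d\cos m(\sigma)\,d\sigma ,$$

and the integral equals

$$\begin{cases}
2(\alpha-k), & |\mu|\le k,\\
2\sin(\mu-k)+2(\alpha-\mu), & k\le\mu\le\alpha,\\
2\sin(\mu-k)-2\sin(\mu-d/2), & \mu\ge\alpha .
\end{cases}$$

For $\mu\le\pi$, comparison with (10) gives $\max G=h_k(|\mu|)$. For $\mu>\pi$ we have $d=2k$ and $2\pi-\mu$ lies in range (V), so $\max G=2\sin k\cos\mu+\rho(2k)=h_k(2\pi-\mu)$. In either case $\max G=h$, and (14) gives the contradiction. ∎

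Once $\theta$ exceeds $2\alpha$, the pursuer cannot keep it from growing further.

**Lemma 5.** *Let $w\equiv1$, $\theta(0)>2\alpha$ and $T_2=23\pi/6-2\alpha$. If $t_f>T_2$, then $\theta(T_2)>3\pi/2$.*

*Proof.* We first show that $\theta(2\pi-2\alpha)>\pi$. Otherwise $\theta\in(2\alpha,\pi]$ on $[0,2\pi-2\alpha]$, and $\psi$ gains at least $\pi$ there. Choose $t_0<t_1$ in that interval such that $\tilde\psi=\psi-\psi(t_0)$ stays in $[0,\pi]$ on $[t_0,t_1]$ and equals $\pi$ at $t_1$. Put $N=e^{i\psi(t_0)}n_+$ and $\Delta=\theta(t_1)-\theta(t_0)$. Adding the first inequality of (13) at $t_0$ and at $t_1$,

$$\rho(\theta(t_0))+\rho(\theta(t_1))\ge\langle c(t_0)-c(t_1),N\rangle=\int_{t_0}^{t_1}\dot\theta\,\sin(\tilde\psi-\alpha)\,dt\ge-\Delta\sin\alpha .$$

But $\rho'\le-\sin\alpha$ on $[2\alpha,\pi]$, so the left side is at most $2\rho(\theta(t_0))-\Delta\sin\alpha$. This contradicts $\rho(\theta(t_0))<0$.

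Now restart the clock at time $2\pi-2\alpha$ and rotate the plane so that $\psi(0)=0$. The remaining time is $11\pi/6$. If the lemma fails, then $\theta\in(\pi,3\pi/2]$ on $[0,11\pi/6]$, and $\psi$ gains at least $4\pi/3$ there. Let $s_2$ be the first time at which $\psi=4\pi/3$, let $s_1$ be the last earlier time at which $\psi=2\pi/3$, and let $s_0=0$.

Put $\omega_j=e^{2\pi ij/3}$ and $\varepsilon_j=\theta(s_j)-\pi\in(0,\pi/2]$. Since $\omega_0+\omega_1+\omega_2=0$, the second inequality of (13) and equation (12) give

$$\begin{aligned}
\sum_{j=0}^2\sin\varepsilon_j&\le\sum_{j=0}^2\langle c(s_j),\omega_j\rangle
=\langle c(s_0)-c(s_1),\omega_0\rangle+\langle c(s_2)-c(s_1),\omega_2\rangle\\
&=\int_{s_0}^{s_1}\dot\theta\cos\psi\,dt-\int_{s_1}^{s_2}\dot\theta\cos\big(\tfrac{4\pi}3-\psi\big)\,dt\\
&\le(\varepsilon_1-\varepsilon_0)+\tfrac12(\varepsilon_2-\varepsilon_1)<\tfrac12(\varepsilon_1+\varepsilon_2).
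\end{aligned}$$

Here we used $\psi\in[2\pi/3,4\pi/3]$ on $[s_1,s_2]$. This contradicts $\sin\varepsilon\ge\varepsilon/2$ on $[0,\pi/2]$. ∎

### 5.4 The evader's strategy

We use a sampled *relay* to hold a scalar $q$ near zero. Suppose that $\dot q=\ell+e$, where $\ell$ is the control and $e$ a disturbance. On $[j\delta,(j+1)\delta)$, the relay sets $\ell=1$ if $q(j\delta)<0$ and $\ell=-1$ otherwise. Then

$$q(t_0)=0\ \text{ and }\ |e|\le1\text{ on }[t_0,t_1]\quad\Longrightarrow\quad|q|\le2\delta\text{ on }[t_0,t_1]. \tag{16}$$

Indeed, $q$ changes by at most $2\delta$ between $t_0$ and the next sampling instant. On each later sampling interval it moves by at most $2\delta$, upward if it starts negative and downward otherwise.

Let $W$ be the set of states that can be written $(z,\theta)$ with $|\theta|\le2\alpha$ and $z\in K_\theta$.

**Lemma 6.** *From every initial state outside $W$, at distance $r_0$, the evader has an admissible strategy that guarantees*

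$$t_f\le\frac{r_0}{1+\cos\alpha}+26 .$$

*Proof.* Choose the representative of $\theta(0)$ for which $|\kappa(0)|\le\pi$. After a reflection, either $\theta(0)>2\alpha$ or Lemma 4 applies with $w=1$. Fix $\delta\le1/15$.

Let $t^*$ be the first time at which $\kappa\ge\pi$, and let $t^{**}$ be the first time $t\ge t^*$ at which $r\le5/2$. The evader applies the relay with $q=\kappa-\pi$ and $\ell=w$. From the first sampling instant at or after $t^{**}$, it plays $w=0$. This strategy is admissible, and $w\equiv1$ up to $t^*$. We may assume that $t_f>16\pi/3$.

**Turning.** We have $t^*\le T_1+T_2<16\pi/3$. Otherwise Lemmas 4 and 5 would give $\theta>3\pi/2$, and hence $\kappa>\pi$, at time $T_1+T_2$. The inequality $\kappa\ge\pi$ fails while $\theta<\pi-\alpha$ and holds once $\theta\ge\pi+\alpha$. By Lemma 1(a), before escape we have $z\ne0$ whenever $0<\theta<2\pi$, so $\kappa$ is continuous there. Thus $\kappa(t^*)=\pi$ and $r(t^*)>0$.

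On $[0,t^*]$ we have $\dot r\le1$. If $T_1\le t\le t^*$, then $\theta>2\alpha$, so $|\phi|\le\alpha\le\kappa\le\pi$ and $\dot r\le0$. Hence $r(t^*)\le r_0+2\pi$.

**Approaching.** Between $t^*$ and $\min\{t^{**},t_f\}$ we have $r\ge5/2$, so $|\Omega|<1$. By (2) and (16),

$$|\kappa-\pi|\le2\delta,\qquad \dot r\le-(\cos2\delta+\cos\alpha).$$

This stage therefore lasts at most $(r_0+2\pi)/(\cos2\delta+\cos\alpha)$.

**Passing.** If the game has not ended at $t^{**}$, then $0<r\le5/2$ and $|\kappa-\pi|\le2\delta$ at that time. The evader's heading changes by at most $\delta$ afterwards. Since $3\delta\le1/5$, Lemma 1(b) ends the game within a further $5/2$.

Adding the three stages,

$$t_f\le\frac{16\pi}3+\frac{r_0+2\pi}{\cos2\delta+\cos\alpha}+\frac52 .$$

As $16\pi/3+2\pi+5/2<25.6$, the claim follows when $\delta$ is small enough in terms of $r_0$. ∎

## 6 Solving the decision problem

### 6.1 The winner

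**Theorem 1.** *Let $\alpha\in(0,\pi/2)$, $z=re^{i\phi}\in C$ and $\theta\in(-\pi,\pi]$. The following are equivalent.*

1. *The pursuer wins from $(z,\theta)$.*
2. *$|\theta|\le2\alpha$ and $z$ is the endpoint of a plan for $\theta$.*
3. *$(z,\theta)\in W$. That is, $|\theta|\le2\alpha$ and, with $h$ given by (8),*
$$r\cos\big(\phi-\tfrac\theta2-\xi\big)\le h_{|\theta|/2}(|\xi|)\qquad\text{for all }\xi\in[-\pi,\pi].$$

*If these conditions fail, the evader wins. At every state other than $(0,0)$ the winner has an admissible winning strategy, which therefore defeats every strategy of the opponent.*

*Proof.* Lemma 3 shows that 3 implies 2, and Lemma 2 shows that 2 implies 1. If 3 fails, Lemma 6 gives the evader an admissible winning strategy. It can be played against any pursuer strategy, so 1 fails. The last assertion is contained in Lemmas 2 and 6. ∎

At $(0,0)$ the two cars coincide, and (6) copies the evader's current control. The need for simultaneous steering at this state was noted in [1].

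### 6.2 The barrier

The barrier is the boundary of $W$.

**Corollary 1.** *The set $W$ is compact and has nonempty interior. For $|\theta|\le2\alpha$ and $k=|\theta|/2$, its section $K_\theta=A_\theta$ is convex, with support function $h_k(|\xi|)$ in the direction $N(\xi)$. The barrier consists exactly of the states*

$$z=e^{i(\theta/2\pm\mu)}\big(h_k(\mu)\pm i\,h_k'(\mu)\big),\qquad 0\le\mu\le\pi,\quad|\theta|\le2\alpha, \tag{17}$$

*with the same sign in both places.*

*Proof.* Lemma 2 gives $A_\theta\subseteq C$, so Theorem 1 and Lemma 3 give $A_\theta=K_\theta$. By (11), every inequality in (9) is attained, which identifies the support function.

At a boundary point $z$ of $K_\theta$, the $C^1$ function $\langle z,N(\xi)\rangle-h_k(|\xi|)$ has maximum value $0$. Its value and derivative both vanish at a maximizer, and these two equations are (17). Conversely, the same argument applied to $b(\xi)$ shows that every point (17) lies on the boundary of its section.

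The function $h_k(\mu)$ is jointly continuous, so $W$ is closed, and it is bounded. By the same continuity, a state with $|\theta|<2\alpha$ that satisfies all of (9) strictly is interior to $W$. Such states exist, since for $0<|\theta|<2\alpha$ the section contains the disc of radius $\rho(|\theta|)$ about $a(\theta)$. For $|\theta|=2\alpha$ the section is the single point $a(\theta)$. ∎

In each section, (I) and (V) give circular arcs, (II) gives arcs of involutes of circles of radius 2, (III) gives corners, and (IV) gives curves parallel to astroids. Some pieces degenerate when $k=0$ or $k=\alpha$.

**Corollary 2.** *Replace $C$ by any detection region $S$ with $C\cap\{r\le2\alpha\}\subseteq S\subseteq C$. The pursuer's winning set is still $W$. The range $2\alpha$ cannot be reduced.*

*Proof.* The strategy of Lemma 2 keeps $z$ in $S$, and an evader that leaves $C$ also leaves $S$. The state $z=2\alpha$, $\theta=0$ belongs to $W$, so no smaller range suffices. ∎

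### 6.3 The escape time

**Theorem 2.** *Let $\alpha\in(0,\pi/2)$, and consider an initial state outside $W$ at distance $r_0$. There are admissible strategies with which the pursuer guarantees the first, and the evader the second, of the inequalities*

$$\frac{r_0}{1+\cos\alpha}-11\ \le\ t_f\ \le\ \frac{r_0}{1+\cos\alpha}+26 .$$

*Proof.* The upper bound is Lemma 6. For the lower bound we may assume $r_0>11$. Take $\delta\le\alpha/4$, and let the pursuer apply the relay with $q=\phi-\alpha+2\delta$ and $\ell=-u$.

As long as $r\ge4$, we have $|\Omega|\le1/2$. So $q$ moves monotonically toward $0$ at speed at least $1/2$. Since $|q(0)|\le2\alpha$, this takes less than $2\pi$. Afterwards (16) gives $\alpha-4\delta\le\phi\le\alpha$. Hence there is no escape before $r$ reaches $4$.

Until then, (2) gives $\dot r\ge-2$ at all times, and $\dot r\ge-1-\cos(\alpha-4\delta)$ after time $2\pi$. Thus $r(t)\ge r_0-2\pi-(1+\cos(\alpha-4\delta))\,t$, and

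$$t_f\ge\frac{r_0-4-2\pi}{1+\cos(\alpha-4\delta)} .$$

Since $4+2\pi<11$, a small enough $\delta$ proves the claim. ∎

Both strategies are admissible, so the bounds hold for both the upper and the lower value of the minimum-time game. In particular, the escape time stays bounded as the barrier is approached from outside, and it jumps to infinity on the barrier.

## 7 Discussion of the motion strategies on the barrier

We now locate the trajectories of [1] within (17). Take a barrier point with normal $N$, reflected into case (a) or (b) of Lemma 4. Let the pursuer use the corresponding extreme plan, and let the evader turn right. By (7), from time $d$ on,

$$\theta=d,\qquad z(t)=a(d)+\rho(d)Ne^{-i\psi(t)} .$$

The state runs around a circle that touches the edge of the cone at the BUP point (5).

In range (V), both cars turn right from the start. These are the primary barrier trajectories of [1].

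In range (IV), the pursuer turns left until $\psi=-(d-\theta_0)/2$, and then turns right. The edge is touched when $\psi=\beta$, which is $\pi-2\alpha+d$ time units after the switch. This agrees with the Transition Surface located numerically in [1]. Indeed, by the costate equations of [1], the switching function $S=y\lambda_x-x\lambda_y+\lambda_\theta$ equals $-r$ at termination and has retro-time derivative $\lambda_x=-\cos(\alpha+\tau)$. (An analogous cancellation is used in [7].) So $S=\sin\alpha-r-\sin(\alpha+\tau)$. At the BUP point with $\theta=d\in(0,2\alpha)$, its first positive zero is $\tau=\pi-2\alpha+d$.

Ranges (I) and (II) are the missing part of the barrier. There the pursuer turns, drives straight, and turns again, along a path of total length $2\alpha$. Since $\rho(2\alpha)=0$, all these trajectories end at the single state $(a(2\alpha),2\alpha)$ or at its reflection. At that state both cars are on one unit circle, with the evader on the edge of the cone. It is an endpoint of the BUP arc retained in [1], and the straight segment is a singular arc for the pursuer. This explains why backward integration from the open arc, with saturated controls, does not produce these surfaces.

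## 8 Examples

We take $\alpha=40^\circ$, as in [1]. All numbers come from the formulas above.

First, place the evader straight ahead of the pursuer, with the same heading, at distance $r$. If $r\le2\alpha\approx1.396$, the plan $d=r$, $\gamma=0$, $v=0$ wins for the pursuer. If $r>2\alpha$, inequality (9) fails at $\xi=0$ and the evader wins. So the pursuer loses by starting too far behind, even though its sensor has unlimited range.

Second, take $\theta=\phi=\alpha$ and $r=\sin\alpha\approx0.643$. The evader starts on the edge of the cone. The pursuer nevertheless wins, with $d=\alpha$, $\gamma(s)=s$ and $v=(1-\cos\alpha)n_+$. No plan with $v=0$ ends at this state: by the proof of Lemma 2, such a plan with $d>0$ reaches the right edge only if $d=\theta=2\alpha$. The translation is therefore needed.

Third, from any state at distance $r=1000$, Theorem 2 places the optimal escape time between $555$ and $593$.

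## 9 Conclusions and future work

For two identical Dubins cars and any half-angle in $(0,\pi/2)$, we have determined the winner from every initial state, the complete barrier, and explicit winning strategies. Whenever surveillance can be maintained forever, a delayed and translated copy of the evader's path maintains it. From every other state, the optimal escape time is $r/(1+\cos\alpha)$ up to an absolute additive constant.

The exact minimum-time value outside $W$ remains open, and we have not tried to optimize the constants 11 and 26. Wider cones and cars with different speeds or turning radii are also outside the scope of our proofs.
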